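# Prescribed Performance Control across Saddle Points: Disjunctions and a Kaplan–Yorke Law for the Peak Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed performance law of Lindemann, Verginis and Dimarogonas enforces signal temporal logic tasks with concave robustness functions on fully actuated systems with unknown drift. We study the same law without concavity. The robustness function is real analytic or Morse, and the funnel is bounded, shrinks strictly, and has regular limit levels. If the funnel boundary crosses no critical points other than strict saddles, then for each bounded disturbance signal the task is satisfied from almost every initial state. This covers disjunctions of feasible concave analytic tasks, smoothed sharply enough. Near an initial state that fails at a nondegenerate saddle, the volume of initial states that need an input larger than $M$ to pass the saddle is $M^{-\kappa+o(1)}$. We compute $\kappa$ exactly. Its smallest possible value is the Kaplan–Yorke dimension of the saddle, whatever the drift and the disturbance are.

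## I. Introduction

Signal temporal logic (STL) [2] expresses tasks with deadlines, and its robust semantics [3] measure the margin by which a task is met. Prescribed performance control (PPC) [4] and funnel control [5] confine an error to a shrinking interval by means of a gain that is singular at the ends of the interval. Lindemann, Verginis and Dimarogonas [1] connected these subjects by placing the scalar robustness function itself in a funnel. Their feedback is continuous and does not use the drift.

The analysis in [1] needs a concave robustness function, so that its gradient does not vanish in the funnel. This excludes disjunctions and obstacles. Later work weakens concavity to invexity [6], which still forbids saddles. Other work changes the controller, using nonsmooth barrier functions and a model [7] or funnels that are reshaped around obstacles [8]. Almost global results are available for navigation functions [9] and for controllers designed for particular robot models [10], [11].

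We ask what the unmodified law of [1] does when its funnel closes over a saddle, and how large its input becomes. Under the standing Assumptions 1 and 2, we prove the following.

1. If the critical points that are crossed are strict saddles, possibly degenerate and non-isolated, then the law fails only on a closed null set of initial states (Theorem 1). This set depends on the drift and on the disturbance signal, neither of which has to be small.
2. Near an initial state that fails at a nondegenerate strict saddle, the peak input during the passage has a power-law tail with an explicit exponent (Theorem 2). The smallest possible exponent is given by the Kaplan–Yorke formula [15], which is known from the dimension theory of chaotic attractors.
3. Disjunctions of feasible concave analytic tasks satisfy the hypothesis of Theorem 1 when the smoothing parameter exceeds an explicit threshold (Theorem 3).

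The closest relatives of Theorem 1 are the saddle avoidance theorems for gradient descent [12]–[14], in which the saddle is a fixed point. Here it need not be an equilibrium. It is reached in finite time, the state-dependent gain is infinite there, and the disturbance is only measurable. We use the integrated gain as a new time and treat the original time as a state. The saddle then becomes a rest point, and the singularity of the gain becomes a strong contraction of this extra state. After this reduction we use classical tools: invariant cones, volume estimates in the manner of [16], [17], and Ważewski's exit argument [18]. We know of no earlier result on the distribution of the peak input of a funnel controller at a saddle.

Section II contains preliminaries and Section III states the problem. Sections IV and V treat the exceptional set and the peak input. Section VI gives applications, and Section VII concludes.

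## II. Notation and Preliminaries

The Euclidean norm is $|\cdot|$, and $\operatorname{vol}$ is Lebesgue outer measure in the appropriate dimension. The letters $c,C$ denote positive constants that may change from line to line. Differential inequalities hold almost everywhere.

### A. Signals and Systems

Consider
$$\dot x=f(x)+g(x)u+w(t),\qquad x\in\mathbb R^n,\quad n\ge 2. \tag{1}$$

**Assumption 1.** The maps $f,g$ are locally Lipschitz, and $G(x):=g(x)g(x)^T$ is positive definite for all $x$. The disturbance $w$ is a fixed, bounded, measurable signal.

We use standard facts about Carathéodory equations with a locally Lipschitz right-hand side. Maximal solutions are unique. A maximal solution with a finite end time leaves every compact subset of the domain. The flow map between two fixed times is a locally bi-Lipschitz bijection between open sets. We also need the following inequality.

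**Lemma 1** (Łojasiewicz [19]). If $\rho$ is real analytic near $p$, there are $C$ and $\omega\in[1/2,1)$ such that $|\rho(x)-\rho(p)|^{\omega}\le C|\nabla\rho(x)|$ near $p$.

For a $C^2$ function, Taylor's theorem gives the same inequality with $\omega=1/2$ at regular points and at nondegenerate critical points.

### B. Signal Temporal Logic (STL)

A predicate $h(x)\ge0$ has robustness $h(x)$. Negation, conjunction and disjunction correspond to a change of sign, a minimum and a maximum. This defines the robustness $\rho^\psi(x)$ of a non-temporal formula $\psi$. The robustness of a trajectory for $F_{[a,b]}\psi$ is the maximum of $\rho^\psi(x(t))$ over $[a,b]$, and for $G_{[a,b]}\psi$ it is the minimum. Positive robustness implies satisfaction. The controller uses a smooth function $\rho\le\rho^\psi$, defined on an open set $\mathcal O\subseteq\mathbb R^n$.

### C. Prescribed Performance Control (PPC)

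Let $\gamma(t)=(\gamma_0-\gamma_\infty)e^{-lt}+\gamma_\infty$ with $\gamma_0>\gamma_\infty>0$ and $l>0$. Put $\alpha(t):=\rho_{\max}-\gamma(t)$, which increases from $\alpha_0$ to $\alpha_\infty$. The funnel is
$$\alpha(t)<\rho(x)<\rho_{\max}, \tag{2}$$
and $\Omega_0$ denotes its section at $t=0$. The normalized error is $\xi:=(\rho-\rho_{\max})/\gamma$. The law of [1] is
$$u=k\,g(x)^T\nabla\rho(x),\qquad k:=\ln\frac{-\xi}{1+\xi}=\ln\frac{\rho_{\max}-\rho(x)}{\rho(x)-\alpha(t)}. \tag{3}$$
Thus $-k$ is the transformed error of [1]. We record that
$$\frac{dk}{d\xi}=-(2+2\cosh k),\qquad \rho-\alpha\le\gamma_0e^{-k},\qquad \rho_{\max}-\rho\le\gamma_0e^{k}. \tag{4}$$

Following [1], take $t_*\in[a,b]$ for $F_{[a,b]}\psi$ and $t_*=a$ for $G_{[a,b]}\psi$. If $\alpha(t_*)\ge r\ge0$, then every trajectory that obeys (2) for all time satisfies the formula with robustness greater than $r$.

## III. Funnels That Cross Critical Levels

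We replace concavity by the following assumption.

**Assumption 2.** The function $\rho$ is real analytic, or it is $C^2$ with only nondegenerate critical points. The set $\mathcal K:=\{x\in\mathcal O:\alpha_0\le\rho(x)\le\rho_{\max}\}$ is compact. Neither $\alpha_\infty$ nor $\rho_{\max}$ is a critical value.

By Lemma 1 and compactness, for each level $v$ there are $C$ and $\omega\in[1/2,1)$ such that
$$|\rho(x)-v|^\omega\le C|\nabla\rho(x)|\quad\text{for } x\in\mathcal K \text{ with } \rho(x) \text{ near } v. \tag{5}$$
Hence $\rho$ has finitely many critical values on $\mathcal K$. We call $T>0$ a *critical time* if $\alpha(T)$ is one of them. A *strict saddle* is a critical point at which the Hessian has a positive eigenvalue.

With $V:=G\nabla\rho$, the closed loop on the domain (2) is
$$\dot x=f(x)+w(t)+k(x,t)V(x).$$
Let $[0,t_{\max}(x_0))$ be the maximal interval of the solution from $x_0\in\Omega_0$. The *exceptional set* is
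$$\mathcal E:=\{x_0\in\Omega_0:t_{\max}(x_0)<\infty\}.$$
A topological obstruction of the kind found in [9] can force $\mathcal E$ to be nonempty.

**Example 1.** Let $\psi$ be the disjunction of the predicates $h_\pm(x)=1-|x\mp de_1|^2\ge0$, where $d>1$. Take
$$\rho(x)=\ln\frac{e^{h_+}+e^{h_-}}{2}=1-d^2-|x|^2+\ln\cosh(2dx_1).$$
Let $0<\alpha_\infty<\rho_{\max}<1-\ln2$ and $\alpha(t_*)=0$. Choose $\alpha_0<1-d^2$ so low that the sphere $|x|=d+2$ lies in $\Omega_0$.

Suppose all solutions from this sphere obey (2) up to $t_*$. They avoid the points $\pm de_1$, where $\rho>\rho_{\max}$. The image of the sphere at time $t_*$ therefore still has nonzero degree around both points. But this image is connected and lies in the union of two disjoint unit balls, so it lies in one of them. Its degree around the center of the other ball is zero, a contradiction. The argument applies to every feedback whose solutions depend continuously on $x_0$.

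**Problem 1.** Determine the size of $\mathcal E$ under the law (3), and the size of the input for initial states near $\mathcal E$.

## IV. Satisfaction from Almost Every Initial State

We first show that a solution can fail only by converging to a critical point. We then compare solutions near such a point. Assumptions 1 and 2 hold throughout Sections IV and V, and we write $q:=|\nabla\rho(x)|$.

**Lemma 2.** Let $\mathcal N\subset\Omega_0$ be compact. There is $C$ such that every solution from $\mathcal N$ satisfies $|k|q^2\le C$ and $k\ge-C$ on its maximal interval.

*Proof.* Put $W:=|k|q^2$. Since $x\in\mathcal K$, we have $\gamma\dot\xi=k\nabla\rho^TG\nabla\rho+O(1)$. By (4), it follows that $\frac{d}{dt}|k|\le-ce^{|k|}W$ when $W$ is large. Moreover,
$$\Big|\frac{d}{dt}q^2\Big|\le Cq(1+|k|q)\le C(1+W).$$
For large $W$ we obtain
$$\dot W\le-c\,\frac{e^{|k|}}{|k|}W^2+C|k|(1+W)\le W\Big(-c\,\frac{e^{|k|}}{|k|}+2C|k|\Big).$$
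Because $q$ is bounded, large $W$ forces large $|k|$, and then the right-hand side is negative. As $W(0)$ is bounded on $\mathcal N$, the first claim follows.

If $k$ is sufficiently negative, then $\rho$ is near the regular value $\rho_{\max}$ by (4). There $q\ge c$, so the first claim bounds $|k|$. ∎

**Lemma 3.**

(i) Let $\mathcal N\subset\Omega_0$ be compact and $T>0$. There are $C$, $\omega<1$ and a neighborhood of $T$ on which every solution from $\mathcal N$ satisfies $|u(t)|\le C|t-T|^{-\omega}$ as long as it exists.

(ii) If $t_{\max}(x_0)=T<\infty$, then $x(t)$ converges as $t\to T$ to a critical point $p$ with $\rho(p)=\alpha(T)$.

(iii) If $t_{\max}(x_0)=\infty$, then $k$ and $u$ are continuous and bounded.

*Proof.* (i) Put $s:=|\alpha(t)-\alpha(T)|$, which is comparable to $|t-T|$. If $\rho(x)-\alpha(t)\ge s/2$, then $-C\le k\le\ln(2\gamma_0/s)$, which suffices. Otherwise $s/2\le|\rho(x)-\alpha(T)|\le3s/2$. Then (5) gives $q\ge cs^\omega$, and Lemma 2 gives $|u|\le C|k|q\le C/q\le Cs^{-\omega}$.

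(ii) The solution leaves every compact subset of the funnel, so $|k|\to\infty$. Lemma 2 and (4) give $k\to+\infty$, $q\to0$ and $\rho\to\alpha(T)$. By (i), $\dot x$ is integrable, so $x(t)$ converges.

(iii) Continuity is clear. If $k(t_i)\to\infty$, then $t_i\to\infty$, $\rho(x(t_i))\to\alpha_\infty$ and $q(t_i)\to0$. This is impossible because $\alpha_\infty$ is not a critical value. ∎

Now fix a critical time $T$ and a strict saddle $p$ with $\rho(p)=\alpha(T)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G(p)\nabla^2\rho(p)$. They are real and have the same signs as those of the Hessian, so $\lambda_1>0$. Affine changes of the state leave $u$ unchanged. We may therefore assume
$$p=0,\qquad G(0)=I,\qquad \nabla^2\rho(0)=H:=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$

Let $\mathcal U:=\{|x|\le\delta\}\times[T-\delta,T+\delta]$. For small $\delta$, the only critical time in this interval is $T$, and $k>0$ on the part of the funnel in $\mathcal U$. Put $L:=1/k$, with $L:=0$ where $\xi=-1$.

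For a solution passing through $(z,t_1)\in\mathcal U$, introduce the time $\tau:=\int_{t_1}^tk$. With primes denoting $d/d\tau$, the state $X(\tau)$ and the clock $t(\tau)$ satisfy
$$X'=V(X)+\big(f(X)+w(t)\big)L,\qquad t'=L. \tag{6}$$
We follow this curve while it stays in $\mathcal U$ and call it the *orbit* of $z$. If it ends in $\mathcal U$ at a finite $\tau$, then by Lemma 3(ii) it ends at a rest point of (6), and we continue it as a constant. The constant curve $(0,T)$ also counts as an orbit.

Two orbits see the disturbance at different clock times, and $L$ is not Lipschitz. The following corrected difference removes both difficulties. For orbits $(X,t)$ and $(\tilde X,\tilde t)$, put
$$\theta:=t-\tilde t,\qquad Z:=X-\tilde X-f(\tilde X)\theta-\int_{\tilde t}^{t}w(s)\,ds. \tag{7}$$

**Lemma 4.** There is $C_0$ such that, for every $\eta\in(0,1)$ and all sufficiently small $\delta$, orbits in $\mathcal U$ satisfy

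(a) $|Z-(X-\tilde X)|\le C_0|\theta|$;

(b) $|Z'-HZ|\le\eta|Z|+C_0|\theta|$;

(c) $|\theta|'\le-|\theta|/\eta$ whenever $|\theta|\ge\eta|Z|$;

(d) $(T-t)'\le-(T-t)/\eta$ whenever $T-t\ge C_0|X|^2$.

*Proof.* The constants in this proof do not depend on $\eta$ or $\delta$. Part (a) holds if $C_0$ bounds $|f|+|w|$ near the origin. Differentiating (7) gives
$$Z'=V(X)-V(\tilde X)+\big(f(X)-f(\tilde X)\big)L(X,t)-\theta\,(f\circ\tilde X)'.$$
As $\delta\to0$, both $\sup L$ and the Lipschitz constant of
$$V(x)-Hx=(G(x)-I)\nabla\rho(x)+(\nabla\rho(x)-Hx)$$
tend to zero. Also, $(f\circ\tilde X)'$ is bounded. With (a), this proves (b) after enlarging $C_0$.

As a function of $\xi$, $L$ has derivative $(2+2\cosh k)/k^2$. On the relevant range this is at least a number $\Gamma_\delta$ that tends to infinity as $\delta\to0$. On the convex set $\mathcal U$ we have $\partial_t\xi\le-c$ and $|\nabla_x\xi|\le C|x|$.

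If $|\theta|\ge\eta|Z|$, then $|X-\tilde X|\le(\eta^{-1}+C_0)|\theta|$. For small $\delta$, the difference $\xi(X,t)-\xi(\tilde X,\tilde t)$ therefore has the sign of $-\theta$ and modulus at least $c|\theta|/2$. Hence $|\theta|'\le-c\Gamma_\delta|\theta|/2$, which proves (c).

Finally, $\xi(0,T)=-1$, so for $t\le T$,
$$t'\ge\Gamma_\delta(\xi+1)\ge\Gamma_\delta\big(c(T-t)-C|X|^2\big).$$
This proves (d) if $C_0\ge2C/c$. ∎

Call $\ell\in\{1,\dots,n\}$ a *gap* if $\ell=n$ or $\lambda_\ell>\lambda_{\ell+1}$. At a gap, the subscript $+$ denotes the first $\ell$ coordinates and the subscript $-$ the remaining ones. Put
$$A:=|Z_+|,\qquad B:=\max\Big(|Z_-|,\frac{|\theta|}{2\eta}\Big),\qquad C_1:=2+2C_0,$$
and use the convention $\lambda_{n+1}:=-1/\eta$.

**Lemma 5.** For small $\eta$, and $\delta$ as in Lemma 4, the following hold at every gap while both orbits stay in $\mathcal U$.

(i) Where $B\ge A$, we have $B'\le(\lambda_{\ell+1}+C_1\eta)B$.

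(ii) Once $A\ge B$, this remains true. From then on $|Z_+'-H_+Z_+|\le C_1\eta A$, and hence $A'\ge(\lambda_\ell-C_1\eta)A$.

(iii) $\max(A,B)$ grows at most at the exponential rate $\lambda_1+C_1\eta$.

*Proof.* We have $|Z|\le2\max(A,B)$ and $|\theta|\le2\eta B$. Thus Lemma 4(b) gives
$$|Z'-HZ|\le C_1\eta\max(A,B). \tag{8}$$
Suppose $B\ge A$. If $B=|Z_-|$, then (i) follows from (8). If $B=|\theta|/(2\eta)$, then $|\theta|\ge\eta|Z|$, and Lemma 4(c) gives $B'\le-B/\eta\le\lambda_{\ell+1}B$.

On an interval where $B>A$, for small $\eta$,
$$(B-A)'\le(\lambda_{\ell+1}+2C_1\eta)B-\lambda_\ell A\le\lambda_\ell(B-A).$$
By Gronwall's inequality, such an interval cannot begin at a point where $B=A$. Together with (8), this proves (ii). Part (iii) follows from (i) and (ii). ∎

In particular, (iii) shows that orbits depend continuously on $z$ while they remain in the interior of $\mathcal U$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that at every critical point with value in $(\alpha_0,\alpha_\infty)$ the Hessian of $\rho$ has at least $j\ge1$ positive eigenvalues. Then $\mathcal E$ is closed in $\Omega_0$ and has Hausdorff dimension at most $n-j$, so it is a null set. For every $x_0\in\Omega_0\setminus\mathcal E$, the law (3) enforces (2) for all $t\ge0$ with a continuous and bounded input.

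*Proof.* The last statement is Lemma 3(iii). By Lemma 3(ii), $x_0\notin\mathcal E$ exactly when the solution exists beyond all of the finitely many critical times. This is an open condition. We bound the dimension locally in Step A and globally in Step B.

*Step A.* Fix $(p,T)$ as above, and let $\ell\ge j$ be the number of positive $\lambda_i$. This is a gap. Choose $\eta$ small with $\lambda_\ell>C_1\eta$. For $t_1\in(T-\delta,T)$, let $\Sigma(t_1)$ be the set of states at time $t_1$ whose orbits stay in $\mathcal U$ for all $\tau\ge0$.

For $z,\tilde z\in\Sigma(t_1)$ we have $\theta(0)=0$ and $Z(0)=z-\tilde z$. If $|z_+-\tilde z_+|>|z_--\tilde z_-|$, then $A$ grows exponentially by Lemma 5(ii). This is impossible, since $Z$ is bounded. Thus $\Sigma(t_1)$ is the graph of a $1$-Lipschitz function on a subset of $\mathbb R^{n-\ell}$.

*Step B.* The pairs $(p,T)$ form a compact set, which is covered by the interiors of finitely many of the sets $\mathcal U$. By Lemma 3(ii), the solution from any $x_0\in\mathcal E$ lies, at some rational time $t_1$, in one of the corresponding sets $\Sigma(t_1)$. The inverse flow maps are locally Lipschitz. Hence $\mathcal E$ is contained in countably many sets of dimension at most $n-j$. ∎

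**Remark 1.** For a Morse function, the hypothesis with $j=1$ says that the boundary crosses no local maximum. This cannot be dropped. If $\alpha_0$ is slightly below the value at a strict local maximum and $\alpha_\infty$ is above it, then a component of the funnel disappears, and every controller fails on an open set.

**Remark 2.** The set $\mathcal E$ depends on $w$. Theorem 1 does not protect against a disturbance that is chosen with knowledge of $x_0$.

## V. The Peak Input near the Exceptional Set

Let $x_0^*\in\mathcal E$, and suppose that its solution $x^*$ ends at time $T$ at a nondegenerate strict saddle $p$. Define its *approach rate* by
$$\nu:=\liminf_{t\to T}\frac{-\ln|x^*(t)-p|}{\int_0^tk\,ds}\quad\text{if }\int_0^Tk\,ds=\infty,$$
and by $\nu:=\infty$ otherwise. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $G(p)\nabla^2\rho(p)$, put
$$\Phi(\sigma):=\sum_{i=1}^n\max(0,1+\lambda_i\sigma),\qquad \Lambda_\ell:=\lambda_1+\dots+\lambda_\ell .$$
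Fix $T'\in(T,\infty]$ such that $(\alpha(T),\alpha(T')]$ contains no critical value. The *peak input* is
$$P(x_0):=\sup\{|u(t)|:0\le t<\min(T',t_{\max}(x_0))\}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the solution from $x_0^*$ end at a nondegenerate strict saddle. Then $\nu=\infty$ or $\nu=|\lambda_i|$ for some $\lambda_i<0$. For every sufficiently small closed ball $\mathcal N$ centered at $x_0^*$,
$$\lim_{M\to\infty}\frac{\ln\operatorname{vol}\{x_0\in\mathcal N:P(x_0)>M\}}{\ln M}=-\kappa,\qquad \kappa:=\min_{\sigma\ge1/\nu}\Phi(\sigma). \tag{9}$$

*Proof.* Step A identifies $\nu$, and Step B computes the distortion of volume. Steps C and D give upper and lower bounds, which Step E combines.

We use the following setting. Given a small $\eta$, choose $\delta$ as in Lemma 5 and such that $c|x|\le|\nabla\rho(x)|\le C|x|$ for $|x|\le\delta$. By Lemma 3(i), there are $t_1<T<t_2<T'$ close to $T$ and a closed ball $\mathcal N$ around $x_0^*$ with this property: every solution from $\mathcal N$ exists on $[0,t_1]$ and stays in the interior of $\mathcal U$ on $[t_1,t_2]$ as long as it exists. All orbits start at $t_1$. We measure volumes in the variable $z=x(t_1)$, which changes them by bounded factors. Constants $c,C$ may now depend on these choices. Constants with a subscript do not.

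*Step A.* Compare an orbit with the constant orbit $(0,T)$. Then $\max(A,B)$ is comparable to
$$R(\tau):=|X(\tau)|+|t(\tau)-T|.$$
Fix a gap $\ell$ and consider the orbit $X^*$ of $x^*$. There are two cases.

- If $A\le B$ for all $\tau$, then Lemma 5(i) gives $\nu\ge-\lambda_{\ell+1}-C_1\eta$.
- If $A>B$ at some $\tau_0$, then Lemmas 4(a) and 5(ii) give $|X^*|\ge A/2\ge ce^{(\lambda_\ell-C_1\eta)\tau}$ for $\tau\ge\tau_0$. Hence $\nu\le-\lambda_\ell+C_1\eta$.

The rate $\nu$ does not depend on $\eta$. Thus $-\nu$ lies neither strictly between two consecutive eigenvalues nor in $(-\infty,\lambda_n)$. If $\ell$ is the number of positive eigenvalues, the second case is impossible, so $\nu>0$ by nondegeneracy. This proves the first claim.

If $\nu<\infty$, take the gap with $\lambda_\ell=-\nu$. For small $\eta$ the second case holds, and $t^*(\tau_0)<T$. Both strict inequalities persist for nearby orbits. After shrinking $\mathcal N$, all its orbits satisfy, while they stay in $\mathcal U$,
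$$R(\tau)\ge ce^{-(\nu+C_1\eta)\tau}. \tag{10}$$
For $\tau\ge\tau_0$ the same bound holds for $|X(\tau)|$.

*Step B.* Fix a gap $\ell$, a vector $z_-$ and an integer $J\ge0$. Let $\mathcal S$ be a set of vectors $z_+$ such that the orbit of $(z_+,z_-)$ stays in $\mathcal U$ on $[0,J]$. Define $\Psi_i(z_+):=X_+(i)$.

Any two of these orbits have $B(0)=0$. Hence $A\ge B$ throughout, and $|\theta|\le2\eta A$. Write $\Delta_i$ for the difference of their values of $\Psi_i$. Lemma 4(a) gives $|\Delta_i-Z_+(i)|\le2C_0\eta A(i)$. By Lemma 5(ii), $\Psi_i$ is therefore injective and
$$|e^{-H_+}\Delta_{i+1}-\Delta_i|\le C_2\eta|\Delta_i|.$$
Thus $e^{-H_+}\Psi_{i+1}\circ\Psi_i^{-1}$ changes distances by factors between $1-C_2\eta$ and $1+C_2\eta$. It changes $\ell$-dimensional volume by a factor between their $\ell$th powers. Since $\det e^{H_+}=e^{\Lambda_\ell}$,
$$e^{(\Lambda_\ell-C_3\eta)J}\operatorname{vol}\mathcal S\le\operatorname{vol}\Psi_J(\mathcal S)\le e^{(\Lambda_\ell+C_3\eta)J}\operatorname{vol}\mathcal S. \tag{11}$$

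*Step C.* Suppose $x_0\in\mathcal N$ and $|u(t)|>M$ for some $t<T'$, with $M$ large. Since $|u|\le C|k|q$, Lemma 2 and (4) give
$$q\le C/M,\qquad k\ge cM^2,\qquad 0<\rho(x)-\alpha(t)\le\gamma_0e^{-cM^2}.$$
So $\alpha(t)$ is close to a critical value, which excludes $t\in[t_2,T')$. The inputs are uniformly bounded on $[0,t_1]$. Hence $t\in[t_1,t_2]$, and it follows that $|x|\le C/M$ and $|t-T|\le C/M^2$.

By Lemma 5(iii), the bound $R\le C/M$ persists, with a larger constant, up to the next integer value of $\tau$. Therefore $z$ belongs to one of the sets
$$\mathcal Y_J:=\{z:\text{the orbit stays in }\mathcal U\text{ on }[0,J]\text{ and }R(J)\le C/M\},$$
where $z$ ranges over the image of $\mathcal N$.

Write $J=\sigma\ln M$, and let $\ell$ be the number of indices with $1+\lambda_i\sigma>0$. This is a gap, and $\Phi(\sigma)=\ell+\Lambda_\ell\sigma$. By (11), Fubini's theorem and $\Phi(\sigma)\ge\lambda_1\sigma$,
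$$\operatorname{vol}\mathcal Y_J\le CM^{-\ell}e^{-(\Lambda_\ell-C_3\eta)J}\le Ce^{-\eta J}M^{-(1-C_4\eta)\Phi(\sigma)}.$$
If $\nu<\infty$ and $M$ is large, then (10) shows that $\mathcal Y_J$ is empty unless $\sigma\ge1/(\nu+2C_1\eta)$. Sum over $J$ and choose $\eta$ small. We conclude that for each $\zeta>0$ there is a ball $\mathcal N_\zeta$ around $x_0^*$ with
$$\operatorname{vol}\{x_0\in\mathcal N_\zeta:P>M\}\le CM^{-\kappa+\zeta}. \tag{12}$$

*Step D.* Choose $\sigma>1/\nu$ such that $-1/\sigma$ is not an eigenvalue, and put $\mu:=1/\sigma$. Then $|X^*(\tau)|\le Ce^{-\mu\tau}$. Let $\ell$ be the number of eigenvalues greater than $-\mu$. Take $\eta$ so small that
$$\lambda_{\ell+1}+C_1\eta<-\mu<\lambda_\ell-C_1\eta,\qquad 2\mu<1/\eta.$$
We now compare orbits with that of $z^*=x^*(t_1)$, which stays in a compact subset of the interior of $\mathcal U$. Choose $a_0>0$ so small that $\max(A,B)\le2a_0$ keeps an orbit in this interior, and that the box $|z_\pm-z_\pm^*|\le a_0$ lies in the image of $\mathcal N$.

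Fix $z_-$ in this box and an integer $J$. For each $z_+$, let $\hat\tau$ be the first time in $[0,J]$ at which $e^{\mu\tau}A=a_0$, or $J$ if there is none. By Lemma 5(i), $e^{\mu\tau}B\le a_0$ on $[0,\hat\tau]$. When $e^{\mu\tau}A$ reaches $a_0$, we thus have $A\ge B$, and by Lemma 5(ii) it strictly exceeds $a_0$ immediately afterwards. Hence $\hat\tau$ is continuous in $z_+$. The map
$$z_+-z_+^*\longmapsto e^{\mu\hat\tau}Z_+(\hat\tau)$$
is a continuous self-map of the closed ball of radius $a_0$, and it is the identity on the boundary. By Brouwer's theorem it is onto.

Put $M_J:=e^{\mu J}$, and let $\mathcal S$ be the set of $z_+$ for which $\max(A,B)\le a_0e^{-\mu\tau}$ on $[0,J]$. We have shown that the values $Z_+(J)$ on $\mathcal S$ cover an open ball of radius $a_0/M_J$.

For two points of $\mathcal S$, Step B bounds the difference of their clocks at $\tau=J$ by $4\eta|\Delta_J|$. By (7), $Z_+(J)$ is therefore a $2$-Lipschitz function of $\Psi_J(z_+)$ for small $\eta$. So $\operatorname{vol}\Psi_J(\mathcal S)\ge cM_J^{-\ell}$. Using (11) and integrating over $z_-$, we obtain a set of initial states of volume at least
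$$cM_J^{-\Phi(\sigma)-C_3\eta\sigma} \tag{13}$$
whose orbits satisfy $|X(\tau)|\le Ce^{-\mu\tau}$ on $[0,J]$. Remove the states whose solutions end at $T$. They form a null set by Step A of Theorem 1, applied at $p$.

For the remaining states, Lemma 4(d) shows that $e^{2\mu\tau}(T-t)$ cannot increase on $[0,J]$ while it exceeds a fixed constant. Thus $t_a:=t(J)$ satisfies
$$t_a\ge T-CM_J^{-2},\qquad |x(t_a)|\le CM_J^{-1}.$$
For $t>T$, the funnel inequality in $\mathcal U$ gives $|x(t)|^2\ge c(t-T)$. Choose $t_b:=T+C'M_J^{-2}$ with $C'$ large. For large $J$ we then have $t_a<t_b<t_2$ and $|x(t_b)-x(t_a)|\ge M_J^{-1}$. The state covers this distance in time $O(M_J^{-2})$. Since $f,g,w$ are bounded, it follows that $P\ge cM_J$.

Consecutive values of $M_J$ have a fixed ratio. So (13) shows that the lower limit in (9) is at least $-\Phi(\sigma)-C_3\eta\sigma$, for every ball around $x_0^*$. Let $\eta\to0$ and optimize over $\sigma$. The lower limit is at least $-\kappa$.

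*Step E.* It remains to remove the dependence of the ball in (12) on $\zeta$. Fix one small $\eta$ and a ball $\mathcal N$ as in Step A, and let $x_0\in\mathcal N$.

If $t_{\max}(x_0)>T$, then $P$ is bounded near $x_0$. On $[0,t_2]$ this follows from continuous dependence, and on $[t_2,T')$ from the beginning of Step C.

Otherwise the solution ends at $(p,T)$. Its approach rate is at most $\nu+C_1\eta$ by Step A, and hence at most $\nu$, because only finitely many rates are possible. Its exponent is therefore at least $\kappa$, and Step C applied at $x_0$ gives the bound (12) on a ball around $x_0$.

For each $\zeta$, finitely many such neighborhoods cover $\mathcal N$. So the upper limit in (9) is at most $-\kappa$. ∎

The function $\Phi$ is convex and piecewise linear. It has slope $\Lambda_\ell$ where exactly $\ell$ of its terms are positive. If $\ell$ is the largest index with $\Lambda_\ell\ge0$, it follows that
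$$D(p):=\min_{\sigma\ge0}\Phi(\sigma)=\begin{cases}\ell+\dfrac{\lambda_1+\dots+\lambda_\ell}{|\lambda_{\ell+1}|},&\ell<n,\\[2mm] n,&\ell=n.\end{cases}$$
This is the Kaplan–Yorke dimension [15] of $p$ as an equilibrium of $V$. We always have $\kappa\ge D(p)$. Also $D(p)>1$, since $\Phi(0)=n$ and $\Phi(\sigma)\ge1+\lambda_1\sigma$.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that $(\alpha_0,\alpha_\infty)$ contains exactly one critical value $\alpha(T)$, and that all critical points at this level are nondegenerate strict saddles. Let $D$ be the smallest of their Kaplan–Yorke dimensions.

(i) For every compact $\mathcal N\subset\Omega_0$,
$$\operatorname{vol}\{x_0\in\mathcal N:\sup_t|u(t)|>M\}\le M^{-D+o(1)}.$$
In particular, the peak input has finite moments on $\mathcal N$ of every positive order less than $D$, including a finite mean.

(ii) For every $f$ and $w$, equality holds for some ball $\mathcal N$ if the closed loop is started at a time sufficiently close to $T$ and before it.

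*Proof.* Part (i) follows from Theorem 2 with $T'=\infty$, the local boundedness of $P$ outside $\mathcal E$, and compactness.

For (ii), let $D(p)=D$. It suffices to find a solution ending at $(p,T)$ with $\nu=\infty$. For $t<T$, replace the denominator $\rho-\alpha(t)$ in (3) by its maximum with $(\alpha(T)-\alpha(t))/2$. Near $(p,T)$, the modified gain is continuous in $x$ and bounded by the integrable function $C|\ln(T-t)|$. Carathéodory's theorem gives a backward solution from $x(T)=p$, and
$$|x(t)-p|\le C(T-t)|\ln(T-t)|.$$
Hence $\rho(x(t))-\alpha(T)=o(T-t)$, so the modification is inactive near $T$. This is a closed-loop solution with integrable gain, that is, with $\nu=\infty$. ∎

**Remark 3.** For the spectrum $(2,-1,-4)$, a slow approach with $\nu=1$ gives $\kappa=3$. The rates $\nu=4$ and $\nu=\infty$ give $\kappa=D=9/4$. The heaviest tails can thus come from the fast stable directions. The drift and the disturbance affect which rates occur, but not the exponent belonging to each rate.

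## VI. Applications

Consider $\psi=\psi_1\vee\dots\vee\psi_N$. Suppose that $\rho_i\le\rho^{\psi_i}$ is real analytic and concave on $\mathbb R^n$, with $\rho_i(x)\to-\infty$ as $|x|\to\infty$. The smoothed conjunctions of [1] have these properties when the predicates are affine or concave quadratic and define a nonempty bounded set. Put
$$\rho_*:=\min_i\max_x\rho_i(x),\qquad \rho:=\frac1\beta\ln\Big(\frac1N\sum_{i=1}^Ne^{\beta\rho_i}\Big).$$
This is the usual smooth maximum [20], shifted so that
$$\max_i\rho_i-\frac{\ln N}{\beta}\le\rho\le\max_i\rho_i\le\rho^\psi .$$
Fix $\alpha_0<\bar\alpha<\rho_*$ and put $m:=(\rho_*-\bar\alpha)/2$. Let $d_{\mathcal Q}$ be the diameter of the compact set $\mathcal Q:=\{\max_i\rho_i\ge\alpha_0\}$. Let $\chi$ be the maximum of $-\operatorname{tr}\nabla^2\rho_i$ over $\mathcal Q$ and over $i$.

**Theorem 3.** Let Assumption 1 hold, let the $\rho_i$ be as above, and let
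$$\beta>\max\Big(\frac{\ln N}{m},\ \frac{N\chi d_{\mathcal Q}^2}{m^2}\Big).$$
Choose $\alpha_\infty\in(\alpha_0,\bar\alpha]$ and $\rho_{\max}>\alpha_\infty$, avoiding the finitely many critical values of $\rho$ above $\alpha_0$. If $\alpha(t_*)\ge r\ge0$, then for almost every $x_0\in\Omega_0$ the law (3) satisfies $F_{[a,b]}\psi$, respectively $G_{[a,b]}\psi$, with robustness greater than $r$ and with a continuous, bounded input.

*Proof.* The function $\rho$ is analytic, and $\{\rho\ge\alpha_0\}\subseteq\mathcal Q$ is compact. So Assumption 2 holds. Let $x$ be a critical point with $\alpha_0\le\rho(x)\le\bar\alpha$, and put $\pi_i:=e^{\beta\rho_i}/\sum_je^{\beta\rho_j}$. Since $\nabla\rho(x)=0$,
$$\operatorname{tr}\nabla^2\rho=\sum_i\pi_i\operatorname{tr}\nabla^2\rho_i+\beta\sum_i\pi_i|\nabla\rho_i|^2 .$$
An index $i$ that maximizes $\rho_i(x)$ has $\pi_i\ge1/N$ and $\rho_i(x)\le\bar\alpha+m=\rho_*-m$. Both $x$ and a maximizer of $\rho_i$ lie in $\mathcal Q$, so concavity gives $|\nabla\rho_i(x)|\ge m/d_{\mathcal Q}$. Therefore
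$$\operatorname{tr}\nabla^2\rho(x)\ge-\chi+\frac{\beta m^2}{Nd_{\mathcal Q}^2}>0.$$
Thus $x$ is a strict saddle, and Theorem 1 applies. ∎

Any bounded set of initial states fits into $\Omega_0$ if $\alpha_0$ is low and $\rho_{\max}$ is high enough. No disjunct has to be selected in advance. The proof does not show that the saddles are isolated, which is why the degenerate case of Theorem 1 is needed.

**Remark 4.** Obstacles can be treated as well. Let $\varphi$ be a navigation function [9] on a compact free space. It is Morse, its only local minimum is the goal, where $\varphi=0$, and it attains its maximum $1$ exactly on the boundary. Apply Theorem 1 to $\rho=-\varphi$ on the interior, with $-1<\alpha_0<\alpha_\infty<0<\rho_{\max}$ and $\alpha_\infty$ regular. Under Assumption 1, almost every solution from $\Omega_0$ avoids the obstacles and satisfies $\varphi(x(t))<-\alpha(t)$ for all $t$.

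**Example 2.** Return to Example 1 with $g=I$ and arbitrary $f,w$. The critical points lie on the first axis and solve $x_1=d\tanh(2dx_1)$. They are the origin and two global maxima, whose value exceeds $\rho_{\max}$. The spectrum at the origin is $(4d^2-2,-2,\dots,-2)$. Thus $\mathcal E$ is a nonempty null set, and
$$\kappa=2d^2\quad\text{if }\nu=2,\qquad \kappa=\min(n,2d^2)\quad\text{if }\nu=\infty.$$

## VII. Conclusion

Under Assumptions 1 and 2, the law of [1] passes strict saddles from almost every initial state. This admits disjunctions and navigation functions without changing the form of the feedback. At a nondegenerate saddle, the peak input has a power-law tail, and its smallest possible exponent is the Kaplan–Yorke dimension.

We have not determined the tail exponent at degenerate saddles. The global tail for several critical levels, where one near miss may be followed by another, also remains open.
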